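# Tight Privacy Auditing without Non-Members Is Equivalent to Certified Generation, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize when the privacy loss of a trained model can be audited tightly without retraining and without real non-members. We consider $m$ i.i.d. members, each an $\ell$-bit record, and any class of membership attacks closed under complement. An auditor is *tight* if, for every training algorithm, it certifies what the attack would certify with real non-members, up to an additive error in the false positive rate. We prove that sound and tight auditing is equivalent to learning a generator that fools the attack class, together with an upper confidence bound on the generator's error. Above the sampling error $1/\sqrt m$, the two tasks have the same sample size and accuracy up to factors polylogarithmic in $\ell m$, and some dependence on $\ell$ is unavoidable. The equivalence is statistical and ignores running time.

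## 1 Introduction

Differential Privacy (DP) limits how much a model can reveal about one training record (Dwork et al., 2006). A privacy audit works in the other direction: it turns a successful membership inference attack (MIA) into a lower bound on the privacy parameter $\epsilon$. Early audits retrained the model many times (Jagielski et al., 2020). The O(1) audit of Steinke et al. (2023) needs one run, but it must withhold records before training. Such in-distribution non-members are often unavailable for deployed models, and shifted substitutes can make an attack look strong when it has learned nothing from the model (Das et al., 2024).

PANORAMIA (Kazmi et al., 2024) trains a generator on known members and uses its samples as non-members. It describes the generator's quality by a closeness parameter $c$, and reports the difference between lower bounds on $c+\epsilon$ and on $c$. This difference is not a lower bound on $\epsilon$. Kazmi et al. identify this as their major limitation, and suggest measuring or enforcing an upper bound on $c$. Later methods likewise need an upper bound on the distribution shift (Cebere et al., 2026; Tang et al., 2026).

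This route looks needlessly hard. An audit concerns one attack on one model, whereas a closeness bound concerns all attacks at once. A better auditor might inspect the weights and never model the data. We therefore ask: *when is a sound and tight audit possible without real non-members, and can it be easier than building a generator and certifying its quality?*

**Our contributions.** We answer this for $m$ i.i.d. members of $\ell$ bits each, and for auditors that are tight against every training algorithm whose attack lies in a given class. Let $\Lambda=\lceil\log_2(\ell m)\rceil+2$.

1. **Auditing is certified generation** (Theorem 1, Proposition 1). Any sound auditor that resolves false positive rates to within $\eta$ yields a generator with *certified* error $\Lambda(\eta+4/\sqrt m)$ from $O(\Lambda^2m)$ members. The converse holds up to constants for attack classes closed under complement. Both reductions hold distribution by distribution.
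2. **A loss of $c$ in the audit gives closeness with the same $c$** (Theorem 2). An auditor that may under-report $\epsilon$ by $c$ yields, at a larger sample overhead, a generator that is $c$-close in the additively relaxed sense of Kazmi et al.
3. **Black-box auditors yield efficient generators** (Theorem 3). For any given baseline trainer, selecting among a sound and tight auditor's own queries produces data that the baseline cannot separate from real data. This requires the attack class to contain threshold votes of baseline classifiers.

As a result, rates from distribution learning transfer to auditing (§5).

## 2 Background and Related Work

Records lie in a set $\mathcal X$ with $|\mathcal X|\le 2^\ell$ and $\ell\ge1$. The auditor knows members $X=(X_1,\dots,X_m)$, drawn i.i.d. from an unknown distribution $D$.

A trained model and an MIA together determine the set $S\subseteq\mathcal X$ of records guessed to be members. We call $S$ an *attack*, and fix a finite nonempty class $\mathcal F$ of attacks. An attack may carry a description, such as the model's weights. Different descriptions count as different elements of $\mathcal F$.

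A *mechanism* is a randomized map $M:\mathcal X^m\to\mathcal F$, representing training followed by the MIA. Any other training data is part of $M$, so $M$ may have arbitrary knowledge of $D$.

**Definition 1 (Differential Privacy).** $M$ is $\epsilon$-DP if $\mathbb P[M(x)=S]\le e^\epsilon\,\mathbb P[M(x')=S]$ for all $S\in\mathcal F$ and all $x,x'\in\mathcal X^m$ that differ in one coordinate.

**DP and attack performance.** The true positive rate of $S$ is $X(S)=\frac1m|\{i:X_i\in S\}|$, and its false positive rate is $D(S)$. Throughout, $\alpha=2/\sqrt m$. If $M$ is $\epsilon$-DP, then $X(S)\le e^\epsilon D(S)+\alpha$ with high probability (Lemma 2 in Appendix B). Standard audits use real non-members to estimate $D(S)$.

**Limits of generalization bounds.** The closest earlier result that we know is due to Gastpar et al. (2023). For realizable classification, they show that a non-learnable problem admits no generalization bound, computed from the sample and the hypothesis, that is tight for all algorithms. They also observe that a valid bound which is tight on constant algorithms gives a learner: choose the consistent hypothesis with the best bound.

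That argument finds one good hypothesis. A generator must be accurate on all attacks simultaneously, while an auditor is only required to accept each fixed attack with good probability. Our reduction closes this gap with polylogarithmic overhead, however many attacks there are. Appendix D discusses further work.

## 3 From an Auditor to a Generator

An *auditor* is a randomized map $A$ from $(X,S)$ to a value $\hat\epsilon\in[0,\infty]$. It may use any fixed side information, such as a pre-trained model. The reduction has two phases.

**Phase 1:** We use the auditor to filter attacks. If a tight auditor returns $\hat\epsilon=0$, then $X(S)$ cannot be much larger than $D(S)$, even when $S$ was chosen after seeing $X$. A sound auditor usually returns $0$ on an attack chosen in advance. This gives approximate lower bounds $L(S)$ on $D(S)$ that hold for all attacks and are accurate for each fixed one.

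**Phase 2:** We fit a generator to these lower bounds. Ordinary multiplicative weights would use about $\ell/\eta^2$ rounds, each with fresh members. We instead start with a very large step size and halve it in every round, making at most one update per round.

A *mixed attack* $\nu$ is a probability distribution on $\mathcal F$. Write $f_\nu(x)=\mathbb P_{S\sim\nu}[x\in S]$, $D(\nu)=\mathbb E_{S\sim\nu}D(S)$ and $L(\nu)=\mathbb E_{S\sim\nu}L(S)$. For a distribution $G$ on $\mathcal X$ and $\lambda>0$, let
$$\psi_\lambda(G,\nu)=\frac1\lambda\ln\mathbb E_{x\sim G}\,e^{\lambda f_\nu(x)}.$$

**Algorithm 1**

**Input:** auditor $A$ on $m$ members, resolution $\eta$, failure probability $\delta\in(0,1/2]$.

Set $\kappa=\eta+2\alpha$ and $J=\Lambda-2$. Let $r$ be the least odd integer with $2^r\ge2\Lambda\sqrt m/\delta$.

**Phase 1 (subroutine Clear):**

1. Draw $r$ fresh batches of $m$ members. Give each an independent uniform number $\xi\in(0,1]$.
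2. A batch $X$ *clears* $S$ if $\mathbb P[A(X,S)=0]\ge\xi$, where the probability is over the coins of $A$. The batch reports $X(S)$ if it clears $S$, and $0$ otherwise.
3. Return the function $L$ that maps each $S\in\mathcal F$ to the median of its $r$ reports.

**Phase 2:**

1. Let $G_0$ be uniform on $\mathcal X$.
2. For $j=1,\dots,J$:
   - Set $\lambda_j=2^{J-j}\alpha$ and obtain $L_j$ from Clear.
   - Let $\nu_j$ maximize $L_j(\nu)-\psi_{\lambda_j}(G_{j-1},\nu)$.
   - If the maximum exceeds $j\kappa+\eta$, set $G_j(x)\propto G_{j-1}(x)e^{\lambda_jf_{\nu_j}(x)}$. Otherwise set $G_j=G_{j-1}$.
3. Obtain $L$ from Clear and set $\hat\gamma=\max\{0,\ \alpha+\max_S(L(S)-G_J(S))\}$.

**Return** the generator $G_J$ and the certificate $\hat\gamma$.

## 4 Quantifying the Cost of Auditing without Non-Members

### 4.1 Formalizing Audits and Certified Generators

We fix the audit's confidence at 95%.

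**Definition 2 (Soundness and tightness).** Let $X\sim D^m$, $S=M(X)$ and $\hat\epsilon=A(X,S)$.

- $A$ is *sound at $D$* if $\mathbb P[\hat\epsilon>\epsilon]\le1/20$ for every $\epsilon\ge0$ and every $\epsilon$-DP mechanism $M$.
- For $c\ge0$ and $\eta>0$, $A$ is *$(c,\eta)$-tight at $D$* if, for every mechanism $M$,
$$\mathbb P\Big[\hat\epsilon<\ln\frac{X(S)}{D(S)+\eta}-c\Big]\le\frac1{20}.$$

We call $c$ the *loss* and $\eta$ the *resolution*. With $m$ real non-members, Hoeffding's inequality and Lemma 2 give a sound audit with loss $0$ and resolution $O(1/\sqrt m)$ at every $D$.

**Definition 3 (Certified closeness).** For a distribution $G$ on $\mathcal X$, let
$$\Delta_c(D,G)=\max\Big\{0,\ \max_{S\in\mathcal F}\big(D(S)-e^cG(S)\big)\Big\}.$$
A *certified learner* maps i.i.d. samples to a pair $(G,\hat\gamma)$ with $\hat\gamma\ge0$. At level $c$ and failure probability $\delta$:

- it is *valid at $D$* if $\mathbb P[\Delta_c(D,G)>\hat\gamma]\le\delta$;
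- it is *$\gamma$-accurate at $D$* if $\mathbb P[\hat\gamma>\gamma]\le\delta$.

**Remark 1:** Suppose that $\mathcal F$ contains all subsets of $\mathcal X$. Then $\Delta_c=0$ is the $c$-closeness of Kazmi et al., and $\Delta_c\le\gamma$ is their $(c,\gamma)$-closeness in its max-divergence form. Also, $\Delta_0$ is the total variation distance.

**Remark 2:** A sound and tight auditor need not estimate $D(S)$. It may return $\infty$ on any attack that looks suspicious. It also need not be tight wherever it is sound.

A certified generator gives an audit along the lines proposed by Kazmi et al.

**Proposition 1.** *Run a certified learner on the $m$ members, with level $c$ and $\delta=1/40$, and return*
$$\hat\epsilon=\max\Big\{0,\ \ln\frac{X(S)}{e^cG(S)+\hat\gamma+\alpha}\Big\}.$$
*This auditor is sound at every $D$ at which the learner is valid. If $c=0$ and $\mathcal F$ is closed under complement, it is $(0,2\gamma+\alpha)$-tight at every $D$ at which the learner is valid and $\gamma$-accurate.*

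*Proof.* In Appendix B.2. ∎

Our main result is the converse.

**Theorem 1.** *For every attack class $\mathcal F$ and every auditor $A$ on $m$ members, Algorithm 1 uses $O(m\Lambda\log(m\Lambda/\delta))$ samples. At level $0$ and failure probability $\delta$, it satisfies the following for every $D$.*

1. *If $A$ is sound at $D$, then the algorithm is valid at $D$.*
2. *If $A$ is also $(0,\eta)$-tight at $D$, then the algorithm is $\Lambda(\eta+4/\sqrt m)$-accurate at $D$.*

*Proof.* In Appendix B.3. ∎

### 4.2 Optimal Resolution and Interpretation

Let $\mathcal P$ be a family of distributions, representing the auditor's assumptions about the data. Define two quantities:

- $\eta^*(m)$ is the infimum of $\eta$ such that some auditor on $m$ members is sound and $(0,\eta)$-tight at every $D\in\mathcal P$.
- $\gamma^*(n)$ is the infimum of $\sup_{D\in\mathcal P}\mathbb E\,\Delta_0(D,G)$ over learners that use $n$ samples.

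**Corollary 1.** *There is a universal integer $C$ such that, for every $\mathcal P$, every $m$, and every $\mathcal F$ closed under complement,*
$$\frac{\gamma^*(C\Lambda^2m)}{\Lambda}-\frac5{\sqrt m}\ \le\ \eta^*(m)\ \le\ 80\,\gamma^*(m)+\frac2{\sqrt m}.$$

*Proof.* For the lower bound, apply Theorem 1 with any $\eta>\eta^*(m)$ and $\delta=1/(2\sqrt m)$. This uses $O(\Lambda^2m)$ samples. Since $\Delta_0\le1$, the expected error is at most $\Lambda(\eta+4/\sqrt m)+2\delta\le\Lambda(\eta+5/\sqrt m)$.

For the upper bound, fix $\gamma>\gamma^*(m)$ and a learner with expected error at most $\gamma$ on $\mathcal P$. By Markov's inequality, the constant certificate $40\gamma$ is valid with $\delta=1/40$. Apply Proposition 1. ∎

An auditor might try to avoid this cost by reporting only large violations. The next result shows that it must still yield a generator, with closeness parameter equal to its loss.

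**Theorem 2.** *Let $A$ be an auditor on $m$ members, and let $c\ge0$, $\eta>0$ and $\tau,\delta\in(0,1/2]$.*

*(a) For any $\mathcal F$, there is a certified learner at level $c$ and failure probability $\delta$ that uses $O\big(m\ell\tau^{-2}\log\frac{\ell}{\tau\delta}\big)$ samples. It is valid wherever $A$ is sound, and $(e^c(\eta+\tau)+\alpha)$-accurate wherever $A$ is $(c,\eta)$-tight.*

*(b) Suppose that $\mathcal F$ contains all subsets of $\mathcal X$, and that $A$ is sound and $(c,\eta)$-tight at every $D\in\mathcal P$. Then some learner using $O\big(me^{2c}\tau^{-4}\log(1/\tau)\log(2\ell)\big)$ samples satisfies*
$$\sup_{D\in\mathcal P}\mathbb E\,\Delta_c(D,G)\le e^c\eta+\alpha+3\tau .$$

*Proof.* In Appendix C. ∎

At $c=0$, both parts remove the factor $\Lambda$ from the accuracy, at a sample cost polynomial in $1/\tau$.

The reductions above ignore running time. An efficient one exists for *black-box* auditors, which access $S$ only by asking whether chosen records belong to it. We count the $m$ members among the queried records. A *baseline trainer* $B$ takes fresh samples from $D$ and from a generator. It returns a set $b$, from a class $\mathcal H$, of records that it labels real.

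**Theorem 3.** *Let $\eta,\tau\in(0,1)$. Let $A$ be a black-box auditor with at most $q\ge2$ queries that is sound and $(0,\eta)$-tight at $D$. Put $R=\lceil\log_{10}(2/\tau)\rceil$ and $T=\lceil2\tau^{-2}\ln(qR)\rceil$. Assume that $\mathcal F$ contains every set $\{x:\sum_{t=1}^T\mathbf 1_{b_t}(x)\le u\}$ with $b_t\in\mathcal H$ and $u\in\mathbb R$.*

*For every baseline trainer $B$, using $Rm$ members and $T$ runs of $B$, one can build a generator $G$ such that a fresh run of $B$ against $G$ returns $b$ with*
$$\mathbb E[D(b)-G(b)]\le\eta+\tau .$$
*Drawing one sample from $G$ takes $R$ runs of $A$ and at most $qRT$ classifier evaluations.*

*Proof.* In Appendix B.4. ∎

**Semantics.** Theorem 1 matches the two properties of an audit with the two properties of a certificate. Soundness becomes validity of an upper bound on the generator's error, and tightness becomes smallness of that bound. Any method that turns PANORAMIA's measurement into a sound and tight one therefore solves the certification problem that Kazmi et al. left open, relative to its attack class. This is true even if the method never mentions a generator.

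## 5 Evaluation on Models of the Data

### 5.1 Main Auditing Rates

We use three known facts.

- If $\mathcal F$ has VC dimension $v$, the empirical distribution of $n$ samples has expected error $O(\sqrt{v/n})$ uniformly over $\mathcal F$ (Devroye and Lugosi, 2001).
- The minimax expected total variation error for distributions on $v\ge2$ points has order $\min\{1,\sqrt{v/n}\}$ (see Han et al., 2015).
- For Ising models with external fields on a given graph, the minimax expected total variation error has the same order, with $v$ the number of vertices plus edges (Devroye et al., 2020).

**Corollary 2.** *Consider either of these settings.*

1. *$\mathcal P$ contains all distributions, and $\mathcal F$ is closed under complement with VC dimension $v\ge2$.*
2. *$\mathcal P$ is the family of Ising models on a given graph with $\ell$ vertices and $v-\ell$ edges, and $\mathcal F$ contains all subsets.*

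*Then, for universal constants $C_1,C_2>0$,*
$$\frac{C_1}{\Lambda^2}\min\Big\{1,\sqrt{\frac vm}\Big\}-\frac5{\sqrt m}\ \le\ \eta^*(m)\ \le\ C_2\sqrt{\frac vm}.$$

*Proof.* By Corollary 1, it suffices that $\gamma^*(n)$ has order $\min\{1,\sqrt{v/n}\}$. In setting 2 this is the third fact. In setting 1 the first fact gives the upper bound.

For the lower bound in setting 1, let $D$ be supported on a fixed shattered set of size $v$. Replace $G$ by a distribution on that set that is nearest to it in the pseudometric $\Delta_0$. The result is within total variation $2\Delta_0(D,G)$ of $D$, so the second fact applies. ∎

In setting 1, the auditor that always returns $0$ attains the upper bound, because no attack can overfit by more. Without assumptions on the data, no auditor improves on that worst-case resolution by more than logarithmic factors and the sampling term. In setting 2, polynomially many members suffice to audit arbitrary attacks.

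The certificate also has a cost when the right generator is known in advance.

**Corollary 3.** *Let $\mathcal F$ contain all subsets. Suppose that $A$ is sound at every $D$ and $(0,\eta)$-tight at the uniform distribution, with $\Lambda(\eta+4/\sqrt m)\le1/8$. Then $m\Lambda^2=\Omega(\sqrt{|\mathcal X|})$.*

*Proof.* Run Algorithm 1 with $\delta=1/40$, and accept if $\hat\gamma+\Delta_0(G,\mathrm{Unif})\le1/4$. By Theorem 1, uniform data is accepted with probability at least $0.95$. Any $D$ at total variation more than $1/4$ from uniform is accepted with probability at most $1/40$. Every such test needs $\Omega(\sqrt{|\mathcal X|})$ samples (Paninski, 2008). ∎

### 5.2 The Overhead Cannot Be Constant

**Proposition 2.** *For all $m\ge16$ and $d\ge2$, there are a family $\mathcal P$ and a class $\mathcal F$ closed under complement, with $\ell=2d$, such that $\eta^*(m)\le2/\sqrt m$ while $\gamma^*(n)\ge1/7$ for all $n\le2\ln d/\ln m$.*

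*Proof.* In Appendix B.5. ∎

Hence Corollary 1 fails if $\Lambda$ is replaced by a constant.

## 6 Impact, Limitations and Future Directions

Generated non-members were introduced as a practical substitute for missing data. Our results show that certified generation is, up to logarithmic factors, a statistically optimal route to a general-purpose audit without non-members.

The results concern i.i.d. records and auditors that are tight for every mechanism with outputs in $\mathcal F$. They leave room for cheaper audits that succeed on particular training algorithms, or that inspect the training code. For $c>0$ we do not prove an equivalence: a sound auditor with loss $c$ gives one-sided closeness, but from one-sided closeness we derive only soundness. Only Theorem 3 is computationally efficient, and its generator depends on the baseline trainer and has no certificate.

An efficient reduction for white-box auditors and the optimal powers of $\Lambda$ remain open.

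## References

- S. Aiyer, Y. Mansour, S. Moran, H. Shao. A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324, 2026.
- J. Birrell, P. Dupuis, M. Katsoulakis, Y. Pantazis, L. Rey-Bellet. $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. *JMLR*, 2022.
- O. Bousquet, R. Livni, S. Moran. Synthetic data generators: sequential and private. *NeurIPS*, 2020.
- T. Cebere, M. Even, L. Bleistein, A. Bellet. Privacy auditing with zero (0) training run. arXiv:2605.14591, 2026.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- D. Das, J. Zhang, F. Tramèr. Blind baselines beat membership inference attacks for foundation models. arXiv:2406.16201, 2024.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- L. Devroye, A. Mehrabian, T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics*, 2020.
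- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- M. Gastpar, I. Nachum, J. Shafer, T. Weinberger. Fantastic generalization measures are nowhere to be found. arXiv:2309.13658, 2023.
- B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. *STOC*, 2021.
- Y. Han, J. Jiao, T. Weissman. Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Transactions on Information Theory*, 2015.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- M. Jagielski, J. Ullman, A. Oprea. Auditing differentially private machine learning: how private is private SGD? *NeurIPS*, 2020.
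- M. Kazmi, H. Lautraite, A. Akbari, Q. Tang, M. Soroco, T. Wang, S. Gambs, M. Lécuyer. PANORAMIA: privacy auditing of machine learning models without retraining. *NeurIPS*, 2024.
- A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.
- O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.
- R. Rubinfeld, A. Vasilyan. Testing distributional assumptions of learning algorithms. *STOC*, 2023.
- T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. *NeurIPS*, 2023.
- Q. Tang, H. Lautraite, S. Gambs, M. Lécuyer. Privacy leakage or distribution shift? Post-hoc privacy auditing of foundation models. arXiv:2612.30256, 2026.
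- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

## A Notations

| Notation | Description |
|---|---|
| $\ell$, $m$ | bits per record, number of known members |
| $D$, $G$ | data distribution, generator |
| $\mathcal F$, $\mathcal P$ | attack class, family of data distributions |
| $X(S)$, $D(S)$ | true and false positive rates of attack $S$ |
| $c$, $\eta$ | loss and resolution of an auditor |
| $\Delta_c$, $\hat\gamma$ | generator error and its certificate |
| $\alpha$, $\Lambda$ | $2/\sqrt m$ and $\lceil\log_2(\ell m)\rceil+2$ |

## B Proofs

### B.1 Two Lemmas

**Lemma 1.** *Let $L$ be the output of Clear on $r$ batches from $D$, with $r$ odd.*

*(a) If $A$ is sound at $D$, then $\mathbb P[L(S)<D(S)-\alpha]\le2^{-r}$ for each fixed $S$, and $\mathbb P[L(\nu)<D(\nu)-2\alpha]\le2^{-r}/\alpha$ for each fixed $\nu$.*

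*(b) If $A$ is $(c,\eta)$-tight at $D$, then $\mathbb P[\exists S:\ L(S)>e^c(D(S)+\eta)]\le2^{-r}$.*

*Proof.* If $r$ independent events each have probability at most $1/16$, then a majority of them occur with probability at most $2^r16^{-r/2}=2^{-r}$.

(a) The constant mechanism with output $S$ is $0$-DP. A batch therefore fails to clear $S$ with probability $\mathbb P[\hat\epsilon>0]\le1/20$. By Hoeffding's inequality, $X(S)<D(S)-\alpha$ with probability at most $e^{-2m\alpha^2}=e^{-8}$. Since $1/20+e^{-8}<1/16$, the first claim follows.

The $\nu$-mass of attacks with $L(S)<D(S)-\alpha$ thus has expectation at most $2^{-r}$. It exceeds $\alpha$ with probability at most $2^{-r}/\alpha$. When it does not, $L(\nu)\ge D(\nu)-2\alpha$, because $D(S)-L(S)\le1$ always.

(b) Call $S$ *overfit* on $X$ if $X(S)>e^c(D(S)+\eta)$. Let $p(X)$ be the largest value of $\mathbb P[A(X,S)=0]$ over overfit attacks, and let $M(X)$ attain it. If no attack is overfit, set $p(X)=0$ and choose $M(X)$ arbitrarily.

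Returning $0$ on an overfit attack is a failure of tightness, so tightness for $M$ gives $\mathbb E\,p(X)\le1/20$. A batch clears some overfit attack exactly when $\xi\le p(X)$, which has probability at most $1/20$. If $L(S)>e^c(D(S)+\eta)$ for some $S$, then a majority of the batches clear an overfit attack. ∎

The next lemma is standard; compare Dwork et al. (2015) and Steinke et al. (2023).

**Lemma 2.** *Let $M$ be $\epsilon$-DP, $X\sim D^m$ and $S=M(X)$. Then $\mathbb P[X_i=x\mid S,X_{<i}]\le e^\epsilon D(x)$ for all $i$ and $x$, and $\mathbb P[X(S)>e^\epsilon D(S)+\alpha]\le e^{-8}$.*

*Proof.* Averaging the DP inequality over the later members gives
$$\mathbb P[S\mid X_{<i},X_i=x]\le e^\epsilon\,\mathbb P[S\mid X_{<i},X_i=x']$$
for all $x,x'$ in the support of $D$. Average over $x'\sim D$ and apply Bayes' rule to obtain the first claim.

Given $S$, each indicator $\mathbf 1_S(X_i)$ therefore has conditional mean at most $e^\epsilon D(S)$ given the earlier members. The Azuma–Hoeffding inequality bounds the probability in the second claim by $e^{-2m\alpha^2}=e^{-8}$. ∎

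### B.2 Proof of Proposition 1

Let $M$ be $\epsilon$-DP. Except with probability $1/40+e^{-8}<1/20$, we have both $\Delta_c(D,G)\le\hat\gamma$ and $X(S)\le e^\epsilon D(S)+\alpha$. The first inequality covers all attacks, so $G$ and $S$ need not be independent. Together they give
$$X(S)\le e^\epsilon\big(e^cG(S)+\hat\gamma+\alpha\big),$$
and hence $\hat\epsilon\le\epsilon$.

For tightness, let $c=0$ and let $M$ be arbitrary. Except with probability $1/20$, we have $\Delta_0(D,G)\le\hat\gamma\le\gamma$. Applying this to the complement of $S$ gives $G(S)\le D(S)+\gamma$. The denominator in $\hat\epsilon$ is then at most $D(S)+2\gamma+\alpha$. ∎

### B.3 Proof of Theorem 1

The algorithm calls Clear $J+1$ times, so it uses $(J+1)rm$ samples.

**Validity.** Condition on $G_J$, and let $S^*$ maximize $D(S)-G_J(S)$. The last call uses fresh data. By Lemma 1(a), $L(S^*)\ge D(S^*)-\alpha$ except with probability $2^{-r}\le\delta$. On that event, $\hat\gamma\ge\Delta_0(D,G_J)$.

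**Accuracy.** Define the potential
$$\Phi_\lambda(G)=\max_\nu\big(D(\nu)-\psi_\lambda(G,\nu)\big).$$
Let $\nu_j^*$ attain $\Phi_{\lambda_j}(G_{j-1})$. It is determined by $D$ and the rounds before $j$. By Lemma 1, except with probability
$$2^{-r}(J/\alpha+J+1)\le2^{-r}\cdot2\Lambda\sqrt m\le\delta,$$
both of the following hold:

- (i) $L_j(\nu_j^*)\ge D(\nu_j^*)-2\alpha$ for all $j\le J$.
- (ii) Each of the $J+1$ outputs of Clear is at most $D(S)+\eta$ at every $S$.

On this event we prove by induction that
$$\Phi_{\lambda_j}(G_j)\le(j+1)\kappa\qquad(0\le j\le J),\tag{1}$$
where $\lambda_0=2^J\alpha$.

*Base case.* Since $G_0$ is uniform,
$$\psi_{\lambda_0}(G_0,\nu)\ge\max_xf_\nu(x)-\ell/\lambda_0\ge D(\nu)-\ell/\lambda_0.$$
Moreover $\ell/\lambda_0\le1/(\alpha m)=\alpha/4\le\kappa$.

*A round without an update.* By (i) and the test in the algorithm,
$$\Phi_{\lambda_j}(G_{j-1})\le L_j(\nu_j^*)-\psi_{\lambda_j}(G_{j-1},\nu_j^*)+2\alpha\le j\kappa+\eta+2\alpha=(j+1)\kappa .$$

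*A round with an update.* Write $\lambda=\lambda_j$, so that $\lambda_{j-1}=2\lambda$. For every $\nu$, the definition of $G_j$ gives
$$\psi_\lambda(G_{j-1},\nu_j)+\psi_\lambda(G_j,\nu)=\frac1\lambda\ln\mathbb E_{G_{j-1}}e^{\lambda(f_{\nu_j}+f_\nu)}=2\,\psi_{2\lambda}\Big(G_{j-1},\frac{\nu_j+\nu}2\Big).$$
The average $(\nu_j+\nu)/2$ is a mixed attack, so the induction hypothesis yields
$$\big[D(\nu_j)-\psi_\lambda(G_{j-1},\nu_j)\big]+\big[D(\nu)-\psi_\lambda(G_j,\nu)\big]\le2\Phi_{2\lambda}(G_{j-1})\le2j\kappa .$$
By (ii) and the test in the algorithm, the first bracket exceeds $j\kappa$. The second is therefore at most $j\kappa$ for every $\nu$. This proves (1).

*Conclusion.* We have $\lambda_J=\alpha$. For a single attack $S$, Hoeffding's lemma gives $\psi_\alpha(G_J,S)\le G_J(S)+\alpha/8$. Thus (1) implies $\Delta_0(D,G_J)\le(J+1)\kappa+\alpha/8$. By (ii),
$$\hat\gamma\le\Delta_0(D,G_J)+\eta+\alpha\le(J+2)\kappa=\Lambda(\eta+4/\sqrt m).\qquad∎$$

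### B.4 Proof of Theorem 3

**The auditor's queries leave every small set.** Run $A$ on $X$ and answer "yes" to every query. This is its run on the attack $\mathcal X$, which lies in $\mathcal F$.

Among attacks $S$ with $D(S)<1-\eta$, let $M(X)$ maximize the probability that all queries of this run lie in $S$. Call the maximum $p(X)$. If there is no such attack, set $p=0$.

Couple the runs on $\mathcal X$ and on $S=M(X)$ by giving them the same coins. If all queries lie in $S$, the runs coincide. Since the members count as queries, we also have $X(S)=1>D(S)+\eta$. A positive output is then a failure of soundness for the constant mechanism $\mathcal X$, and a zero output is a failure of tightness for $M$. Hence $\mathbb E\,p(X)\le1/10$.

**The generator.** Draw batches $X^{(1)},\dots,X^{(R)}$ once. A *pool* $P$ is the set of records queried in $R$ all-yes runs, one per batch, with fresh independent coins. Thus $1\le|P|\le qR$. Let $\lambda=\sqrt{8\ln(qR)/T}$.

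For $t=1,\dots,T$, let $G_t$ draw a fresh pool and return $x\in P$ with probability $w_t^P(x)\propto\exp\big(\lambda\sum_{i<t}\mathbf 1_{b_i}(x)\big)$. Let $b_t$ be the output of $B$ against $G_t$. The final generator is $G_t$ for a uniformly random $t$. It suffices to bound the expectation of $\frac1T\sum_t(D(b_t)-G_t(b_t))$.

**Analysis.** Fix the batches and $b_1,\dots,b_T$, and let $s=\frac1T\sum_t\mathbf 1_{b_t}$. Exponential weights on at most $N$ experts with gains in $[0,1]$ has regret at most $\ln N/\lambda+\lambda T/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). So for every pool,
$$\frac1T\sum_tw_t^P(b_t)\ge\max_{x\in P}s(x)-\frac\tau2 .$$

Let $u$ be the largest value of $s$ with $D(s\ge u)>\eta$. Then $D(s>u)\le\eta$, so $\mathbb E_Ds\le u+\eta$.

The set $\{s<u\}$ lies in $\mathcal F$ and has mass less than $1-\eta$. A fresh pool is therefore contained in it with probability at most $\prod_ip(X^{(i)})$. This gives $\mathbb E_P\max_{x\in P}s(x)\ge u-\prod_ip(X^{(i)})$, and hence
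$$\frac1T\sum_t\big(D(b_t)-G_t(b_t)\big)\le\eta+\prod_{i=1}^Rp(X^{(i)})+\frac\tau2 .$$
The batches are independent, so the product has expectation at most $10^{-R}\le\tau/2$. ∎

### B.5 Proof of Proposition 2

Let $\mathcal X=\{0,1,\bot\}^d$ and $p=\alpha/2\le1/4$. For $\theta\in\{0,1\}^d$, a sample from $D_\theta$ is $\theta$ with each coordinate independently erased with probability $p$. Let $\mathcal P=\{D_\theta\}$. Let $\mathcal F$ consist of the sets $\{x:x_i=0\}$ and $\{x:x_i=1\}$ and their complements.

**The auditor.** Suppose that $S$ concerns coordinate $i$. If some member reveals $\theta_i$, the auditor knows $D(S)$ and returns $\max\{0,\ln(X(S)/(D(S)+\alpha))\}$. Otherwise it returns $\ln(1/\alpha)$. This auditor is $(0,\alpha)$-tight.

Its output never exceeds $\ln(1/\alpha)$, so for soundness we may assume that $e^\epsilon<1/\alpha$. By Lemma 2, given $S$ and the earlier members, each member is erased at $i$ with probability at most $e^\epsilon p\le1/2$. The failure probability is thus at most $2^{-m}+e^{-8}<1/20$.

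**The generator.** Draw $\theta$ uniformly. If $n\le2\ln d/\ln m$, then $dp^n\ge1$. With probability at least $1-1/e$, some coordinate is then erased in all $n$ samples.

For the first such coordinate $i$, the bit $\theta_i$ is uniform given the samples. We have $\Delta_0(D_\theta,G)\ge1-p-G(x_i=\theta_i)$, and the right side has conditional expectation at least $1/4$. Hence $\gamma^*(n)\ge(1-1/e)/4>1/7$. ∎

## C Auditors with Loss $c$

### C.1 Proof of Theorem 2(a)

Let $T=\lceil\ell/\tau^2\rceil$, and run Clear with the least odd $r$ such that $2^r\ge T/\delta$. Start with $G$ uniform and repeat the following at most $T$ times.

1. Obtain a fresh $L$. Let $S$ maximize $L(S)-e^cG(S)$, with value $z$.
2. If $z\le e^c(\eta+\tau)$, return $G$ and $\hat\gamma=\max\{0,z+\alpha\}$.
3. Otherwise multiply $G$ by $e^{4\tau\mathbf 1_S}$ and normalize.

If no round returns, output $G$ with $\hat\gamma=1$.

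For validity, apply Lemma 1(a) in each round to an attack that maximizes $D(S)-e^cG(S)$, and take a union bound.

For accuracy, Lemma 1(b) holds in all rounds except with probability $\delta$. Every update then has $D(S)-G(S)>\tau$. By Hoeffding's lemma, it lowers $\mathrm{KL}(D\|G)$ by
$$4\tau D(S)-\ln\mathbb E_Ge^{4\tau\mathbf 1_S}\ge4\tau\big(D(S)-G(S)\big)-2\tau^2>2\tau^2 .$$
The divergence starts at no more than $\ell$ and is nonnegative. There are thus fewer than $T$ updates, so some round returns. ∎

### C.2 Proof of Theorem 2(b)

Let $r$ be the least odd integer with $2^{1-r}\le\tau$, and let $k=\lceil2e^{2c}\tau^{-4}(1+\ln(1+\ell))\rceil$. The learner sees blocks $Z_1,\dots,Z_k$ of $rm$ samples each.

Deterministic learners form a compact convex set, on which each risk $\mathbb E\,\Delta_c(D,G)$ is continuous and convex. By the minimax theorem on finite subsets of $\mathcal P$ and compactness, it suffices to meet the bound on average under each finitely supported prior. Fix such a prior, draw $D$ from it, and let $G_j=\mathbb E[D\mid Z_{\le j}]$.

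**Step 1: what the auditor gives.** We claim that for every $j$ and every set $S$ determined by $(D,Z_{<j})$,
$$\mathbb E\big[D(S)-e^cG_j(S)\big]\le\kappa_c:=e^c\eta+\alpha+\tau .\tag{2}$$

Draw $D'$ from the posterior given $Z_{\le j}$, conditionally independently of $D$. Then $(D',Z_{\le j})$ has the same law as $(D,Z_{\le j})$. Put $S'=S(D',Z_{<j})$, and let $L$ be the output of Clear on $Z_j$.

Apply Lemma 1(a) at $D'$ and Lemma 1(b) at $D$. Except with probability $2^{1-r}\le\tau$,
$$D'(S')-\alpha\le L(S')\le e^c\big(D(S')+\eta\big).$$
Hence $\mathbb E[D'(S')-e^cD(S')]\le\kappa_c$. Since $\mathbb E[D(S')\mid D',Z_{\le j}]=G_j(S')$, this is (2).

**Step 2: a block that changes little.** For $y\in\mathcal X$ and $u>0$, let
$$F_j(y,u)=\mathbb P[D(y)\ge u\mid Z_{\le j}],\qquad\text{so that}\qquad\int_0^\infty F_j(y,u)\,du=G_j(y).$$
The sequence $F_j$ is a martingale with values in $[0,1]$. The quantities $\sigma_j=\mathbb E\sum_y\int(F_j-F_{j-1})^2du$ therefore satisfy
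$$\sum_{j=1}^k\sigma_j\le\mathbb E\sum_y\int F_k^2\,du\le1.$$

Given $D$, and independently of the blocks, draw $Y\sim D$ and then $U$ uniformly from $(0,D(Y)]$. Given $Z_{\le j}$, the pair $(Y,U)$ has density $F_j$. Let $\iota_j=I(U;Z_j\mid Y,Z_{<j})$.

The variable $W=-\ln U$ is $-\ln D(Y)$ plus an independent standard exponential. So its conditional differential entropy is $h(W\mid Y,D)=1$, and $\mathbb EW\le1+\ell$. A nonnegative variable has differential entropy at most one plus the logarithm of its mean. Therefore
$$\sum_{j=1}^k\iota_j=I(U;Z_{\le k}\mid Y)\le I(W;Y,D)\le\ln(1+\ell).$$
By the choice of $k$, some $j$ has $\sigma_j+\iota_j\le e^{-2c}\tau^4/2$. Fix this $j$. Then
$$\sqrt{\sigma_j}+\sqrt{\iota_j}\le e^{-c}\tau^2.\tag{3}$$

**Step 3: a threshold attack.** Suppressing $y$, write $F=F_{j-1}$, $F'=F_j$, $g=G_{j-1}(y)$ and $g'=G_j(y)$. Records with $g=0$ have $D(y)=g'=0$ almost surely, and we omit them.

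Choose $u_0$ with $\int_0^{u_0}F=\tau g$, and set $t=\max\{e^cg,u_0\}$. The set $S=\{y:D(y)\ge t(y)\}$ is determined by $(D,Z_{<j})$. Conditionally on $Z_{<j}$,
$$\mathbb E[D(y)\mathbf 1_S(y)]=tF(t)+\int_t^\infty F,\qquad\mathbb E[g'\mathbf 1_S(y)]=gF(t)+\mathbb E[(g'-g)F'(t)].$$
Substituting into (2) and using $t\ge e^cg$ gives
$$\mathbb E\sum_y\int_t^\infty F\ \le\ \kappa_c+e^c\,\mathbb E\sum_y(g'-g)_+F'(t).\tag{4}$$

**Step 4: the error term.** Let $a=\int_0^tF\ge\tau g$, $a'=\int_0^tF'$ and $w=|a'-(g'/g)a|$. Then
$$\tau(g'-g)_+\le(g'/g-1)_+\,a\le|a'-a|+w .$$
Since $F'$ is nonincreasing, $F'(t)\le a'/t\le1$. Thus
$$\tau(g'-g)_+F'(t)\le|a'-a|\,a'/t+w .$$

For the first term, $(a'-a)^2/t\le\int(F'-F)^2$ and $a'^2/t\le g'$. Cauchy–Schwarz then gives $\mathbb E\sum_y|a'-a|a'/t\le\sqrt{\sigma_j}$.

For the second term, $w=0$ when $g'=0$. Otherwise $w/g'$ is the absolute difference between the probabilities of $\{U\le t\}$ given $(Y=y,Z_{\le j})$ and given $(Y=y,Z_{<j})$. Pinsker's and Jensen's inequalities give $\mathbb E\sum_yw\le\sqrt{\iota_j}$.

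By (3), the last term of (4) is at most $\tau$.

**Step 5: conclusion.** Since $\mathcal F$ contains all subsets, $\Delta_c(D,G)=\sum_y(D(y)-e^cG(y))_+$. Also $\int_{e^cg}^tF\le\tau g$ by the choice of $t$. Hence
$$\mathbb E\,\Delta_c(D,G_{j-1})=\mathbb E\sum_y\int_{e^cg}^\infty F\le\tau+\mathbb E\sum_y\int_t^\infty F\le\kappa_c+2\tau=e^c\eta+\alpha+3\tau.\qquad∎$$

## D Extended Related Work

Cebere et al. (2026) audit with shifted non-members, and their pointwise correction is valid given exact or conservative propensity scores. Tang et al. (2026) relate these scores to $c$-closeness and apply both frameworks to foundation models. These works give sufficient conditions for particular auditors. Our necessary conditions apply to every auditor that meets Definition 2.

Aiyer et al. (2026) study which metrics of generative quality can be evaluated from samples without distributional assumptions. The separation between validity and accuracy in Definition 3 follows the pattern of testable learning (Rubinfeld and Vasilyan, 2023).

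Several of our tools have earlier origins. Fitting a distribution to distinguishing queries by multiplicative weights, as in Appendix C.1, is standard (Hardt and Rothblum, 2010; Bousquet et al., 2020). The potential $\Phi_\lambda$ is a restricted Donsker–Varadhan functional of the kind studied by Birrell et al. (2022). A budget that changes geometrically across rounds also appears in the irreducibility argument of Ghazi et al. (2021).

The second half of the proof of Theorem 3 is a version of the boosting approach to the dense model theorem (Reingold et al., 2008; Trevisan et al., 2009). The choice of an uninformative block in Appendix C.2 is a pinning argument in the style of Montanari (2008).
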